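# When Is a Margin Enough to Learn a Convolutional Filter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Lee and Tian analyze gradient descent for a ReLU convolutional filter under two conditions: the patches of an input are close to one another, and few patches lie near the teacher's decision boundary. We drop the first condition, together with all smoothness assumptions, and determine what a margin $\alpha$ gives by itself. Gradient descent with small random restarts succeeds on every distribution if $\alpha>1/\sqrt2$, and can fail from every small initialization if $\alpha<1/\sqrt2$. For any fixed $\alpha$ and $k$ patches of dimension $p$, another algorithm finds a filter with root-mean-square error $\varepsilon$ in time $\tilde O(pk\,\varepsilon^{-q-2})$, where $q=\lfloor(1-\alpha)^2/(4\alpha^2)\rfloor$. Under the Strong Exponential Time Hypothesis (SETH), the degree of this polynomial is optimal up to an additive absolute constant, already for two patches. Both bounds grow out of a counting theorem: the largest number of ways to split $n$ unit vectors by a hyperplane through the origin with margin $\alpha$ is $\Theta(n^q)$.

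## 1 Introduction

Convolutional networks are routinely trained by first-order methods, although fitting even one filter is NP-hard in the worst case (Brutzkus and Globerson, 2017). Any guarantee must therefore restrict the input, and one would like to know how much each restriction contributes.

We use the model of Du, Lee and Tian (2018). An input $Z=(Z_1,\dots,Z_k)$ consists of $k$ patches in $\mathbb R^p$, and the network computes

$$f(w,Z)=\frac1k\sum_{i=1}^k\sigma(w^\top Z_i),\qquad \sigma(x)=\max(x,0).$$

Unless stated otherwise, labels come from a teacher, $y=f(w_*,Z)$. We normalize $\|w_*\|=1$ and $\|Z_i\|\le1$, and write

$$\operatorname{err}(w)=\big(\mathbb E(f(w,Z)-y)^2\big)^{1/2},\qquad \ell(w)=\tfrac12\operatorname{err}(w)^2 .$$

Theorem 3.3 of Du, Lee and Tian describes easy distributions by two properties. All patches of an input lie within a small angle of their average, and little probability lies near the hyperplane $w_*^\perp$. We keep only the second property, starting with its cleanest form.

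**Assumption 1.1 (Margin $\alpha$).** Almost surely, $|w_*^\top Z_i|\ge\alpha$ for every $i$.

The patches may be far apart, may fall on both sides of the boundary, and may depend on each other arbitrarily. Define

$$q(\alpha)=\Big\lfloor\frac{(1-\alpha)^2}{4\alpha^2}\Big\rfloor,\qquad \alpha_j=\frac1{1+2\sqrt j}.$$

Thus $q(\alpha)=j$ exactly when $\alpha_{j+1}<\alpha\le\alpha_j$. The first breakpoints are $\alpha_1=1/3$, $\alpha_2\approx0.261$ and $\alpha_3\approx0.224$. We prove the following.

- **A Sharp Threshold for Gradient Descent.** From small initializations, gradient descent needs neither closeness nor smoothness when $\alpha>1/\sqrt2$. The constant cannot be lowered (Section 2).
- **The Exponent of Learning.** For every $\alpha$, a filter with error $\varepsilon$ can be found in time $\tilde O_\alpha(pk\,\varepsilon^{-q(\alpha)-2})$. For $\alpha>1/3$ this takes only a constant number of SGD runs. Under SETH, no algorithm runs in time $(p+1/\varepsilon)^{q(\alpha)-\Omega(1)}$, except possibly at the breakpoints (Sections 3.2 and 3.3).
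- **The Exponent of Ambiguity.** The same integer $q(\alpha)$ is, unconditionally, the exact growth exponent of the number of activation patterns. It also governs how many candidates one must list in order to include the teacher (Sections 3.1 and 3.4).

### 1.1 Related Works

Polynomial-time guarantees for one filter are known for Gaussian inputs (Brutzkus and Globerson, 2017), for close patches (Du, Lee and Tian, 2018), and for symmetric inputs with an eigenvalue condition (Goel, Klivans and Meka, 2018). Without distributional assumptions, Goel, Klivans, Manurangsi and Reichman (2021) train a constant number of bounded ReLUs on realizable data in time exponential in $\tilde O(\varepsilon^{-2})$, and show that this is essentially optimal under Gap-ETH. Yehudai and Shamir (2020) show that gradient methods can fail on one neuron because some inputs stay inactive. Our example in Section 2 uses that mechanism.

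The closest work on margins is by Karnin, Liberty, Lovett, Schwartz and Weinstein (2012). They show that a random hyperplane reproduces a margin-$\alpha$ labeling of $n$ points with probability $n^{-O(1/\alpha^2)}$. Combined with linear programming, this already fits a margin-$\alpha$ training set in polynomial time. They also rule out the exponent $\alpha^{-2+\Omega(1)}$ for finding a maximum-margin labeling, unless SAT has subexponential algorithms. Diakonikolas, Kane and Manurangsi (2019) prove related bounds for proper agnostic learning of halfspaces. These works do not determine the leading constant in the exponent. We determine the exponent exactly for counting, and up to an additive constant for learning a filter.

Several ingredients are borrowed. Guessing a projection of the teacher in stages appears in Diakonikolas, Kane and Manurangsi (2019), and its analysis resembles that of the perceptron. The value $1/3$ is the known limiting margin of the class of singletons (Forster, Schmitt, Simon and Suttorp, 2003). Enumerating activation patterns and solving a convex problem for each is standard (Arora, Basu, Mianjy and Mukherjee, 2018). Our reduction splits the variables of a formula into blocks, following Pătraşcu and Williams (2010).

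### 1.2 Organization

Section 2 treats plain gradient descent. Section 3 gives the counting theorem, the algorithm and the lower bounds. Section 4 lists what remains open. The proofs are in Appendix A.

### 1.3 Notations

Norms are Euclidean or operator norms, and $\theta(\cdot,\cdot)$ denotes an angle. The *gate* of a patch $z$ under $w$ is $\mathbb I\{w^\top z\ge0\}$. It is *correct* if it equals the gate under $w_*$. Set

$$Z_w=\frac1k\sum_iZ_i\,\mathbb I\{w^\top Z_i\ge0\},\qquad A=\mathbb E\big[Z_{w_*}Z_{w_*}^\top\big],\qquad\gamma=\lambda_{\min}(A).$$

Then $f(w,Z)=w^\top Z_w$, and $\gamma$ is the quantity $\gamma(0)$ of Du, Lee and Tian. Gradient descent is the iteration

$$w_{t+1}=w_t-\eta_t\,\mathbb E\big[(f(w_t,Z)-y)Z_{w_t}\big].$$

The learner knows $\alpha$. The symbol $O_\alpha$ hides constants that depend only on $\alpha$, and $\tilde O$ also hides logarithms. Upper bounds on time count arithmetic operations.

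## 2 Warm Up: Gradient Descent Under a Large Margin

While all gates are correct, gradient descent solves a linear least-squares problem. The question is whether its path stays in that region.

**Theorem 2.1.** *Suppose Assumption 1.1 holds with $\kappa:=\alpha^2-\frac12>0$, and $\mathbb Ey^2>0$. Use a constant step size $0<\eta\le1$. Let $w_0$ have a uniformly random direction and $0<\|w_0\|\le\kappa\eta\,\mathbb E[y^2]/2$. With probability at least $\kappa/(12k)$, for all $t\ge1$,*

$$\ell(w_t)\le\frac2{\eta t},\qquad\|w_t-w_*\|\le2(1-\eta\gamma)^{t-1}.$$

Hence $O_\alpha(k)$ restarts suffice. The proof shows that the least-squares path from the origin stays within angle $\arccos\alpha$ of $w_*$, whereas the gates are correct up to angle $\arcsin\alpha$. These angles coincide at $\alpha=1/\sqrt2$, and below that value the conclusion is false.

**Theorem 2.2.** *Let $0<\alpha<1/\sqrt2$ and $c=1-2\alpha^2$. There is a distribution with margin $\alpha$, $k=1$ and $\gamma>0$ with the following property. For every $\|w_0\|\le c\alpha/15$ and all step sizes $\eta_t\in(0,1]$, we have $\ell(w_t)\ge c\alpha^2/8$ for every $t$.*

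For smaller margins we will therefore search for the gates separately from the weights.

## 3 Main Results for an Arbitrary Margin

Throughout this section, put

$$q=q(\alpha),\qquad\delta=\frac{\alpha-\alpha_{q+1}}4,\qquad J=\lfloor\delta^{-2}\rfloor,\qquad\Gamma=\delta^2\mathbb Z\cap[-1,1].$$

### 3.1 How many gate patterns does a margin allow?

**Theorem 3.1.** *Let $z_1,\dots,z_n$ lie in the unit ball of $\mathbb R^p$. The unit vectors $w$ with $\min_j|w^\top z_j|\ge\alpha$ induce $O_\alpha(n^q)$ sign patterns on these points. A list of that size containing all of them can be computed in time $O_\alpha(pn^{q+1})$. Conversely, some $n$ unit vectors in $\mathbb R^{n+1}$ admit at least $\binom nq$ such patterns.*

The classical perceptron bound gives the exponent $1/\alpha^2$. At $\alpha=0.1$ that is $100$, while the true exponent is $20$. For $\alpha>1/3$, the number of patterns is bounded independently of $n$.

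The proof maintains a subspace $V$ and a guess $v\in V$ for the projection of $w_*$ onto $V$. Initially $V=\{0\}$ and $v=0$.

**Definition 3.1.** To *insert* a patch $z\notin V$ with guess $\xi\in\Gamma$, let $e$ be the unit vector along the component of $z$ orthogonal to $V$. Replace $V$ by $V+\mathbb Re$ and $v$ by $v+\xi e$. The guess is *accurate* if $|\xi-w_*^\top e|\le\delta^2$. A patch is *uncertain* for $v$ if $|v^\top z|<\alpha-2\delta$, and *certain* otherwise.

An uncertain patch can be recognized without knowing $w_*$, so inserting it costs only a constant-size guess. The expensive patches are those that are certain but have the wrong gate, because the search has to locate them. Lemma A.1 shows that at most $q$ of them are ever needed, for two reasons. First, on such a patch $v$ is off by almost $2\alpha$, rather than $\alpha$. Second, a certain patch already has a sizable component in $V$, so the error must come from a shorter orthogonal component.

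### 3.2 Learning With Exponent $q(\alpha)$

Given gates $v$, define the residual

$$r_v(w;Z,y)=\max\{f(w,Z)-y,\;y-w^\top Z_v\}.$$

It is convex and 1-Lipschitz in $w$. Since $w^\top Z_v\le f(w,Z)$, it is at least $|f(w,Z)-y|$ for every $v$.

A *trial* starts from $V=\{0\}$, $v=0$ and performs $J+1$ rounds of the following steps.

1. Draw $T=\lceil\varepsilon^{-2}\rceil$ fresh examples $(Z^t,y^t)$. From $w_1=0$, iterate $w_{t+1}=\Pi(w_t-r_tg_t)$. Here $r_t=r_v(w_t;Z^t,y^t)$, the vector $g_t$ is a subgradient of this residual at $w_t$, and $\Pi$ projects onto the unit ball. Record a uniformly random one of $w_1,\dots,w_T$ as a candidate.
2. Toss a fair coin. On heads, draw one uniform patch from each example and select the first that is uncertain for $v$. On tails, choose an example with probability proportional to $r_t$ and select a uniform patch from it.
3. Insert the selected patch with a uniformly random guess from $\Gamma$. Do nothing if no patch could be selected or if the patch lies in $V$.

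The algorithm runs $O_\alpha(\varepsilon^{-q})$ trials and returns the candidate with the smallest squared error on a fresh validation set. It tolerates both label noise and some mass inside the margin.

**Theorem 3.2.** *Let $0<\varepsilon\le1/2$, and let $(Z,y)$ have any distribution with $\|Z_i\|\le1$ and $y\in[0,1]$. Suppose that some $w_*$ in the unit ball satisfies*

$$\operatorname{err}(w_*)\le\varepsilon,\qquad\frac1k\sum_i\mathbb P\big[|w_*^\top Z_i|<\alpha\big]\le\varepsilon^2 .$$

*With probability at least $0.9$, the algorithm returns a filter $w$ with $\operatorname{err}(w)\le150\,\varepsilon$. Its running time is $O_\alpha(pk\,\varepsilon^{-q-2}\log(1/\varepsilon))$.*

Under Assumption 1.1 the hypotheses hold for every $\varepsilon$. The boundary condition of Du, Lee and Tian allows mass $\mu\phi$ within a small angle $\phi$ of $w_*^\perp$. For unit patches it fits the theorem with $\alpha=\sin\phi$ and $\varepsilon^2\ge\mu\phi$.

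The weighting in step 2 matters for the exponent. Wrong gates on an $\varepsilon^2$ fraction of the patches can already cause error of order $\varepsilon$, so uniform selection would only give the bound $\varepsilon^{-2q}$ on the number of trials. Selection by residual finds a wrong gate with probability of order $\varepsilon$ whenever SGD has not yet succeeded.

### 3.3 Can the exponent be lowered?

Randomized SETH asserts that for every $\zeta>0$ there is a $d$ such that no bounded-error algorithm solves $d$-SAT on $n$ variables in time $O(2^{(1-\zeta)n})$ (Impagliazzo and Paturi, 2001).

**Theorem 3.3.** *Assume randomized SETH. Suppose $q\ge2$ and $\alpha<\alpha_q$, and let $\zeta>0$. No algorithm with running time $O((p+1/\varepsilon)^{q-\zeta})$ returns, with probability at least $2/3$, a filter with $\operatorname{err}(w)\le\varepsilon$ on every instance satisfying Assumption 1.1. This holds for $k=2$, unit-norm patches and noiseless labels, with no restriction on $\|w\|$.*

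For fixed $k\ge2$, the optimal exponent of $p+1/\varepsilon$ therefore lies between $q(\alpha)$ and $q(\alpha)+3$. When $q(\alpha)\le1$ the lower bound is just the time needed to write $w$. At a breakpoint, applying the theorem to a slightly larger margin gives the lower bound $q(\alpha)-1$.

### 3.4 Can the teacher itself be recovered?

Without closeness, the labels need not identify $w_*$, even when $\gamma>0$. The exponent $q$ measures this ambiguity as well.

**Theorem 3.4.** *Under Assumption 1.1, suppose $\gamma\ge\gamma_0>0$. From $n=\lceil8\log(10p)/\gamma_0\rceil$ examples, one can compute in polynomial time a list of $O_\alpha((kn)^q)$ filters that contains $w_*$ with probability at least $0.9$.*

*Conversely, if $q\ge1$, then for every $N\ge q$ there is an input distribution with $k=2$ and $p=N+1$ on which $\binom Nq$ teachers give identical labels. Each has margin $\alpha$ and $\gamma\ge1/(24N)$, and their pairwise distances are $\Omega_\alpha(1)$.*

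So for two patches, the worst-case list size is $\gamma_0^{-q}$ up to logarithmic factors. No complexity assumption is involved.

### 3.5 The Limits of Random Initialization and of Closeness

One could try to guess the gates with a random direction $g\sim N(0,I)$. Consider $w_*=e_0$ and $z_j=\alpha e_0+\sqrt{1-\alpha^2}\,e_j$ for $j\le n$. All gates are correct only if

$$\alpha g_0\ge\sqrt{1-\alpha^2}\,\max_j(-g_j).$$

For fixed $\zeta\in(0,1)$, the maximum exceeds $(1-\zeta)\sqrt{2\log n}$ except with probability $\exp(-n^{\Omega(1)})$. The success probability is therefore at most $n^{-(1-\alpha^2)/\alpha^2+o(1)}$. For small $\alpha$, this exponent is about four times $q(\alpha)$.

Closeness also excludes a basic architecture. Du, Lee and Tian measure it by a constant $L_{\rm cross}$, recalled in Appendix A.2. Their Theorem 3.1 permits a positive step size only if $\gamma>6L_{\rm cross}$.

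**Proposition 3.5.** *Let the patches be all cyclic windows of length $p\ge2$ of a signal that has a density. Then $\gamma\le\pi L_{\rm cross}$.*

Their condition thus never holds for circular convolution with stride one. A margin can hold there. For example, with $p=3$ and $w_*=(1,1,1)/\sqrt3$, any signal whose entries are close to $\pm1/\sqrt3$ has margin close to $1/3$.

## 4 Conclusions and Future Works

A constant margin makes a convolutional filter learnable without any closeness of patches. Gradient descent from small initializations works above $1/\sqrt2$, a constant number of SGD runs works above $1/3$, and in general the exponent is $q(\alpha)+O(1)$.

Several questions remain. We have not closed the additive gap between Theorems 3.2 and 3.3. The constant in our algorithm is $\exp(\tilde O(\delta^{-2}))$, which is large. Theorem 3.3 uses a discrete distribution and applies to learners that output a filter. The best exponent for learners that may output an arbitrary predictor is open.

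## Appendix A: Proofs and Additional Lemmas

### A.1 Proofs of Theorems in Section 2

**Proof of Theorem 2.1.** Let $\beta=\arccos\alpha<\pi/4$ and $Y=\mathbb Ey^2=w_*^\top Aw_*$. Each patch or its negative is within angle $\beta$ of $w_*$. Hence every $w$ with $\theta(w,w_*)<\pi/2-\beta$ has all gates correct, and the gradient there is $A(w-w_*)$.

*The first step.* Let $\nu(Z)$ be the fraction of wrong gates under $w_0$, so that $\|Z_{w_0}-Z_{w_*}\|\le\nu(Z)$. Then

$$w_1=\big(I-\eta\,\mathbb E[Z_{w_0}Z_{w_0}^\top]\big)w_0+\eta\,\mathbb E[yZ_{w_0}]=\eta Aw_*+e,\qquad\|e\|\le\|w_0\|+\eta\,\mathbb E[y\nu].$$

Realize the direction of $w_0$ by $g\sim N(0,I)$. Let $\bar\Phi$ be the standard Gaussian tail, and choose $s>0$ with $\bar\Phi(s)=\kappa\alpha/(4k)$. Condition on $g^\top w_*\ge s$. The component of a patch orthogonal to $w_*$ has norm at most $\sqrt{1-\alpha^2}<\alpha$, so its gate is wrong with probability at most $\bar\Phi(s)$.

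Every nonzero label is at least $\alpha/k$, so $\mathbb Ey\le kY/\alpha$. The conditional mean over $g$ of $\mathbb E[y\nu]$ is therefore at most $\kappa Y/4$. By Markov's inequality, $\mathbb E[y\nu]\le\kappa Y/2$ with overall probability at least $\kappa\alpha/(8k)\ge\kappa/(12k)$. On this event, $\|e\|\le\kappa\eta Y$.

*The least-squares path.* Let $M_t=I-(I-\eta A)^t$ and $u_t=M_tw_*$. The map $x\mapsto1-(1-\eta x)^t$ is increasing and concave on $[0,1]$ and vanishes at zero. Since $\|A\|\le1$, it follows that $M_t/\|M_t\|\succeq A/\|A\|$. The margin gives $y\ge\alpha\|Z_{w_*}\|$, and so $Y\ge\alpha^2\operatorname{tr}A\ge\alpha^2\|A\|$. Therefore

$$\cos^2\theta(u_t,w_*)=\frac{(w_*^\top M_tw_*)^2}{w_*^\top M_t^2w_*}\ge\frac{w_*^\top M_tw_*}{\|M_t\|}\ge\frac Y{\|A\|}\ge\alpha^2 .$$

Also $M_t\succeq\eta A$, so $\|u_t\|\ge w_*^\top u_t\ge\eta Y>0$. In particular $\theta(u_t,w_*)\le\beta$.

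*Induction.* If $w_1,\dots,w_{t-1}$ have correct gates, then $w_t=u_t+(I-\eta A)^{t-1}e$. Hence $\theta(w_t,w_*)\le\beta+\arcsin\kappa$. This is less than $\pi/2-\beta$, because $\kappa<2\alpha^2-1=\sin(\pi/2-2\beta)$. So $w_t$ has correct gates too.

Thus $w_t-w_*=(I-\eta A)^{t-1}(w_1-w_*)$ for all $t\ge1$, with $\|w_1-w_*\|\le3/2$. This gives the distance bound. The loss bound follows from $\ell(w_t)=\frac12(w_t-w_*)^\top A(w_t-w_*)$ and the inequality $x(1-x)^{2t-2}\le1/(2t-1)$ on $[0,1]$. ∎

**Proof of Theorem 2.2.** In $\mathbb R^2$, take $w_*=e_1$ and $z_\pm=\alpha e_1\pm\sqrt{1-\alpha^2}\,e_2$, with probabilities $\pi_+=1-c/4$ and $\pi_-=c/4$. Both labels equal $\alpha$, and $z_+^\top z_-=-c$. One step changes $b_\pm=w^\top z_\pm$ to

$$b_\pm'=b_\pm+\eta_t\Big[\pi_\pm(\alpha-b_\pm)\mathbb I\{b_\pm\ge0\}-c\,\pi_\mp(\alpha-b_\mp)\mathbb I\{b_\mp\ge0\}\Big].$$

By induction, $b_+$ and $b_-$ never exceed $\alpha$. Consequently, once one of them is negative it stays negative, and the loss is then at least $\pi_-\alpha^2/2=c\alpha^2/8$.

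We claim that $b_++4b_-/c\le\alpha/3$ as long as both are nonnegative. This holds initially because $\|w_0\|\le c\alpha/15$. When it holds, $b_+'-b_+\le\eta_t\alpha$ and

$$b_-'-b_-\le\eta_t\Big(\frac{c\alpha}4-c\cdot\frac34\cdot\frac{2\alpha}3\Big)=-\frac{\eta_tc\alpha}4,$$

so it is preserved. During this phase both $b_\pm$ are at most $\alpha/3$, and the loss is at least $2\alpha^2/9\ge c\alpha^2/8$. ∎

### A.2 Proofs of Theorems in Section 3

Call $z$ a *correction* for the pair $(v,\bar v)$ if three conditions hold: $|w_*^\top z|\ge\alpha$, the patch $z$ is certain for both $v$ and $\bar v$, and $v^\top z$ and $w_*^\top z$ have opposite signs.

**Lemma A.1.** *Let $\|w_*\|\le1$. Starting from $v_0=0$, insert $z_1,z_2,\dots$ with accurate guesses, obtaining $v_1,v_2,\dots$. Suppose that $\|z_j\|\le1$ and $|w_*^\top z_j|\ge\alpha$ for all $j$. Suppose also that there is an index $j_0$ such that, for each $j$, either*

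- *$z_j$ is uncertain for $v_{j-1}$, or*
- *$j>j_0$ and $z_j$ is a correction for $(v_{j-1},v_{j_0})$.*

*Then no $z_j$ lies in the span of its predecessors, there are at most $J$ insertions, and at most $q$ of them are corrections.*

*Proof.* Let $P_j$ be the projection onto the span of $z_1,\dots,z_j$, and let $d_j=(w_*-P_{j-1}w_*)^\top z_j$. Put $\alpha'=\alpha-3\delta=\alpha_{q+1}+\delta$.

Assume inductively that $j-1\le J$. Accuracy gives

$$\|v_i-P_iw_*\|\le\delta^2\sqrt J\le\delta\qquad\text{for all }i\le j-1.$$

If $z_j$ is uncertain, then $|(P_{j-1}w_*)^\top z_j|<\alpha-\delta$, so $|d_j|>\delta$. If $z_j$ is a correction, then $(P_{j-1}w_*)^\top z_j$ has magnitude at least $\alpha'$ and sign opposite to $w_*^\top z_j$, so $|d_j|\ge2\alpha'>\delta$. In both cases $z_j$ lies outside the previous span, and

$$\|P_jw_*\|^2-\|P_{j-1}w_*\|^2=\frac{d_j^2}{\|z_j-P_{j-1}z_j\|^2}\ge\delta^2.\tag{1}$$

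These increments sum to at most one, so $j\le J$.

Now let $b=\|P_{j_0}w_*\|$. A correction $z_j$ is certain for $v_{j_0}$, so $|(P_{j_0}w_*)^\top z_j|\ge\alpha'$. Hence $\|P_{j-1}z_j\|\ge\|P_{j_0}z_j\|\ge\alpha'/b$. Its increment in (1) is therefore at least $4\alpha'^2/(1-\alpha'^2/b^2)$. The increments after step $j_0$ sum to at most $1-b^2$. So the number of corrections is at most

$$\frac{(1-b^2)(1-\alpha'^2/b^2)}{4\alpha'^2}\le\frac{(1-\alpha')^2}{4\alpha'^2}<q+1 .$$

The first inequality uses $b^2+\alpha'^2/b^2\ge2\alpha'$, and the second uses $\alpha'>\alpha_{q+1}$. ∎

The lower bounds in Theorems 3.1, 3.3 and 3.4 all use the following configuration.

**Lemma A.2.** *Let $q\ge1$ and $h=2\alpha_q/\sqrt{1-\alpha_q}$. Take orthonormal vectors $e_0$ and $(e_a)_{a\in\mathcal A}$. For $a\in\mathcal A$ and $S\subseteq\mathcal A$ with $|S|=q$, put*

$$z_a=\sqrt{1-\alpha_q}\,e_a-\sqrt{\alpha_q}\,e_0,\qquad w_S=\sqrt{\alpha_q}\,e_0+h\sum_{a\in S}e_a .$$

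*These are unit vectors. Moreover $w_S^\top z_a=\alpha_q$ for $a\in S$, and $w_S^\top z_a=-\alpha_q$ otherwise.*

*Proof.* Since $4q\alpha_q^2=(1-\alpha_q)^2$, we have $qh^2=1-\alpha_q$, which gives $\|w_S\|=1$. The other claims follow by substitution. ∎

**Proof of Theorem 3.1.** Fix a unit vector $w_*$ with margin $\alpha$ on the points. Run the following process with accurate guesses.

- If some point is uncertain for $v$, insert the first such point.
- Otherwise, if some point has the wrong sign under $v$, insert one such point.
- Otherwise stop.

Let $j_0$ be the first time at which no point is uncertain. Every insertion of the second kind is then a correction. By Lemma A.1, the process stops after at most $J$ insertions, of which at most $q$ are of the second kind. The final $v$ has the same sign pattern as $w_*$.

The run can be reconstructed without $w_*$ from the sequence of guesses and the indices of the corrections. There are at most $(|\Gamma|+1)^J(n+1)^q$ such descriptions, and each is decoded in time $O_\alpha(pn)$.

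The converse is trivial for $q=0$. For $q\ge1$ it follows from Lemma A.2, since $\alpha_q\ge\alpha$. ∎

To prove Theorem 3.2, let $z$ denote a uniform patch of a random input. Call $v$ *settled* if $\mathbb P[z\text{ is uncertain for }v]<2\varepsilon^2$.

**Lemma A.3.** *Assume the hypotheses of Theorem 3.2, and let $v$ and $\bar v$ be settled. Run step 1 with gates $v$. With probability at least $1/2$ over the $T$ examples, one of the following holds.*

*(a) At least half of $w_1,\dots,w_T$ have error at most $71\varepsilon$.*

*(b) The rule for tails in step 2 selects a correction for $(v,\bar v)$ with probability at least $\varepsilon$.*

*Proof.* Put $r_t^*=r_v(w_*;Z^t,y^t)$ and $R=\sum_tr_t^2$. Convexity, $r_t\ge0$ and $\|g_t\|\le1$ give

$$\|w_{t+1}-w_*\|^2\le\|w_t-w_*\|^2-2r_t(r_t-r_t^*)+r_t^2 .$$

Summing over $t$ yields

$$R\le1+2\sum_tr_tr_t^*.\tag{2}$$

Let $\nu_t$ be the fraction of patches of $Z^t$ that are corrections. Let $\chi_t$ be the fraction that are uncertain for $v$, are uncertain for $\bar v$, or satisfy $|w_*^\top z|<\alpha$. Every wrong gate is counted in $\nu_t$ or in $\chi_t$. Also, $f(w_*,Z^t)-w_*^\top Z^t_v$ is at most the fraction of wrong gates. Hence

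$$r_t^*\le\nu_t+s_t,\qquad\text{where }s_t=|f(w_*,Z^t)-y^t|+\chi_t .$$

We have $\mathbb E\chi_t^2\le\mathbb E\chi_t\le5\varepsilon^2$, so $\mathbb Es_t^2\le12\varepsilon^2$. Since $T\le2\varepsilon^{-2}$, Markov's inequality shows that with probability at least $3/4$,

$$\sum_ts_t^2\le100.\tag{3}$$

Next let $I_t=\mathbb I\{\sum_{i<t}r_i^2<625\}$. Since $r_t\le2$, we always have $\sum_tI_tr_t^2\le629$. Both $I_t$ and $w_t$ are determined by the earlier examples, and given these examples the mean of $r_t^2$ is at least $\operatorname{err}(w_t)^2$. Thus $\mathbb E\sum_tI_t\operatorname{err}(w_t)^2\le629$. With probability at least $3/4$,

$$\sum_tI_t\operatorname{err}(w_t)^2\le2516.\tag{4}$$

Suppose (3) and (4) both hold. If $R<625$, then every $I_t$ equals one. At least half of the iterates then have $\operatorname{err}(w_t)^2\le5032/T\le(71\varepsilon)^2$, which is (a).

If $R\ge625$, then (2), (3) and Cauchy–Schwarz give

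$$2\sum_tr_t\nu_t\ge R-1-20\sqrt R\ge4\sqrt R .$$

A correction is therefore selected with probability

$$\frac{\sum_tr_t\nu_t}{\sum_tr_t}\ge\frac{2\sqrt R}{\sqrt{TR}}\ge\varepsilon,$$

which is (b). ∎

**Proof of Theorem 3.2.** Call a candidate *good* if its error is at most $71\varepsilon$. Within a trial, let $\bar v$ be the first settled value of $v$. Call a history *valid* if each of its rounds made an insertion with an accurate guess, of the following kind:

- when $v$ was not settled, an uncertain patch with $|w_*^\top z|\ge\alpha$;
- when $v$ was settled, a correction for $(v,\bar v)$.

By Lemma A.1, a valid history has $j\le J$ rounds and $i\le q$ corrections. Put $c_0=1/(8|\Gamma|)$. We claim that, given such a history, the remaining rounds record a good candidate with probability at least

$$c_0^{\,J+1-j}\,\varepsilon^{\,q-i}.$$

We use downward induction on $j$.

Suppose $v$ is not settled. The rule for heads finds an uncertain patch with probability at least $1-e^{-2}$. That patch is distributed as $z$ conditioned on being uncertain, so it violates the margin with probability at most $\varepsilon^2/(2\varepsilon^2)=1/2$. Including the coin and the guess, the history extends to a valid one with counts $(j+1,i)$ with probability at least $c_0$.

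Suppose $v$ is settled. With probability at least $1/2$, one of the cases of Lemma A.3 occurs. In case (a), a good candidate is recorded with probability at least $1/2$. In case (b), the history extends to a valid one with counts $(j+1,i+1)$ with probability at least $\varepsilon/(2|\Gamma|)$.

Each possibility gives the claimed bound. Lemma A.1 excludes any valid extension with more than $J$ rounds or more than $q$ corrections. In particular, when $j=J$ the vector $v$ must be settled and case (b) cannot occur. This establishes the base of the induction.

A trial thus succeeds with probability at least $c_0^{J+1}\varepsilon^q$. Among $\lceil3c_0^{-J-1}\varepsilon^{-q}\rceil$ trials, some candidate is good with probability at least $0.95$.

Squared errors of candidates lie in $[0,1]$. Take $O_\alpha(\varepsilon^{-2}\log(1/\varepsilon))$ validation examples. By multiplicative Chernoff bounds and a union bound, the following hold together with probability at least $0.95$:

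- every good candidate has empirical squared error at most $2(71\varepsilon)^2$;
- every candidate with error above $142\varepsilon$ has empirical squared error above $2(71\varepsilon)^2$.

So the output has error at most $142\varepsilon$. Each trial costs $O_\alpha(pk\varepsilon^{-2})$, and validation costs $O_\alpha(pk\varepsilon^{-q-2}\log(1/\varepsilon))$. ∎

**Proof of Theorem 3.3.** Take a $d$-CNF formula with $n$ variables and $m$ clauses. By adding variables and removing or repeating clauses, assume that $q$ divides $n$ and that $n\le m\le O(n^d)$. We may assume that $n$ is large. Constants in $O(\cdot)$ below may depend on $q$.

Split the variables into $q$ equal blocks. Let $\mathcal A_j$ be the set of $N=2^{n/q}$ assignments to block $j$, and let $\mathcal A$ be the disjoint union of these sets. Use orthonormal vectors $e_0$, $e_{\rm pad}$, $e_a$ for $a\in\mathcal A$, and $e_{j,c}$ for blocks $j$ and clauses $c$. Thus $p=O(N)$. Take $z_a$ and $h$ from Lemma A.2, and set

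$$\tau=\frac1m,\qquad\lambda=\sqrt{1+\tau^2},\qquad\varepsilon=\frac1{Nm}.$$

There are five types of input, each consisting of two unit patches.

| Type | One input for each | Patches | Label |
|---|---|---|---|
| 1 | (single input) | $e_0$, twice | $\sqrt{\alpha_q}$ |
| 2 | $a\in\mathcal A$ | $z_a$ and $-z_a$ | $\alpha_q/2$ |
| 3 | block $j$ | $(e_0+\tau N^{-1/2}\sum_{a\in\mathcal A_j}e_a)/\lambda$, twice | $(\sqrt{\alpha_q}+\tau N^{-1/2}h)/\lambda$ |
| 4 | $a\in\mathcal A_j$ and clause $c$ not satisfied by $a$ | $(z_a+\tau e_{j,c})/\lambda$ and $(-z_a+\tau e_{\rm pad})/\lambda$ | $\alpha_q/(2\lambda)$ |
| 5 | clause $c$ | $(e_0+\tau q^{-1/2}\sum_je_{j,c})/\lambda$, twice | $(\sqrt{\alpha_q}+\tau^2q^{-1/2})/\lambda$ |

To draw an example, choose a uniform type and then a uniform input of that type. If type 4 is empty, the formula is trivially satisfiable.

*A satisfying assignment gives a teacher.* Let $(a_1,\dots,a_q)$ satisfy the formula. For each clause $c$, choose a block $j(c)$ such that $a_{j(c)}$ satisfies $c$. Put

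$$w^\circ=w_{\{a_1,\dots,a_q\}}+\tau\sum_ce_{j(c),c},\qquad\text{so that }\|w^\circ\|^2=1+\tau .$$

By substitution, $w^\circ$ reproduces the labels of types 1, 2, 3 and 5. For type 4 there are two cases.

- If $a=a_j$, then $j(c)\ne j$, and the two preactivations are $\alpha_q/\lambda$ and $-\alpha_q/\lambda$.
- If $a\ne a_j$, the first preactivation is at most $(-\alpha_q+\tau^2)/\lambda<0$ and the second is $\alpha_q/\lambda$.

The label is reproduced in both cases. Every preactivation, of any type, has magnitude at least $(\alpha_q-\tau^2)/\lambda$.

Give the learner the labels divided by $\sqrt{1+\tau}$. These labels come from the unit teacher $w^\circ/\sqrt{1+\tau}$. Its margin tends to $\alpha_q$, so it exceeds $\alpha$ for large $n$. With probability at least $2/3$, multiplying the learner's output by $\sqrt{1+\tau}$ gives a vector $w$ with error at most $2\varepsilon$ for the labels in the table.

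*Any such $w$ gives a satisfying assignment.* Write $w[0]$, $w[a]$ and $w[j,c]$ for its coordinates. The error bound has three consequences.

- Every input has probability at least $1/(5qNm)$, so its prediction error is $O(N^{-1/2})$.
- Inputs of types 1 and 3 have constant probability, so their prediction errors are $O(\varepsilon)$.
- By Cauchy–Schwarz, the absolute prediction errors of type 2 sum to $O(N\varepsilon)=O(\tau)$.

The labels of types 1, 3 and 5 are bounded away from zero, so the ReLUs of these inputs are active. It follows that $w[0]=\sqrt{\alpha_q}+O(\varepsilon)$. For every block $j$ and every clause $c$, we then get

$$\sum_{a\in\mathcal A_j}w[a]=h+O(N^{-1/2}),\qquad\tau\sum_{i=1}^qw[i,c]=\tau^2+O(N^{-1/2}).\tag{5}$$

Suppose some block $j$ had $w^\top z_a\le0$ for all $a\in\mathcal A_j$. A type 2 input has output $|w^\top z_a|/2$, so we would have $\sum_{a\in\mathcal A_j}|w^\top z_a+\alpha_q|=O(\tau)$. On the other hand,

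$$\sqrt{1-\alpha_q}\;w[a]=w^\top z_a+\sqrt{\alpha_q}\,w[0]=w^\top z_a+\alpha_q+O(\varepsilon).$$

Summing over $\mathcal A_j$ would give $\sum_{a\in\mathcal A_j}w[a]=O(\tau)$. This contradicts (5), because $h$ is a positive constant.

So in each block we can choose $a_j$ with $w^\top z_{a_j}>0$. Type 2 then gives $w^\top z_{a_j}=\alpha_q+O(N^{-1/2})$.

Suppose a clause $c$ is satisfied by none of these $a_j$. For every $j$, the type 4 input for $(a_j,c)$ exists, and its output is at least $(w^\top z_{a_j}+\tau w[j,c])/(2\lambda)$. Comparing with its label gives $\tau w[j,c]\le O(N^{-1/2})$. Summing over $j$ and using (5) gives $\tau^2=O(N^{-1/2})$. This is false for large $n$, since $1/\tau$ is polynomial in $n$ and $N$ is exponential. Hence $(a_1,\dots,a_q)$ satisfies the formula.

*Running time.* Run the learner for its stated time, extract the $a_j$ if they exist, and accept only if they satisfy the formula. The inputs can be listed in sparse form in time $N\operatorname{poly}(n)$. Their entries and labels involve only a constant number of square roots, so they can be supplied to any $\operatorname{poly}(n)$ bits of precision with polynomial overhead.

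We may take $\zeta\le1$. Since $q\ge2$, the total time is

$$N^{q-\zeta}\operatorname{poly}(n)=2^{(1-\zeta/q)n}\operatorname{poly}(n).$$

This holds for every $d$, which contradicts randomized SETH. ∎

**Proof of Theorem 3.4.** We use the matrix Chernoff bound (Tropp, 2012). If $X_1,\dots,X_n$ are i.i.d. $p\times p$ matrices with $0\preceq X_t\preceq I$ and $\mathbb EX_t\succeq\gamma_0I$, then

$$\mathbb P\Big[\lambda_{\min}\Big(\sum_tX_t\Big)\le n\gamma_0/2\Big]\le p\,e^{-n\gamma_0/8}.$$

Hence the sampled vectors $Z^t_{w_*}$ span $\mathbb R^p$ with probability at least $0.9$. Apply Theorem 3.1 to the $kn$ sampled patches. For each listed gate vector $v$, solve the linear system $w^\top Z_v^t=y^t$, $t\le n$, and keep the solution if it is unique. The correct pattern yields $w_*$.

For the converse, use Lemma A.2 with $|\mathcal A|=N$. Let the input be $(e_0,e_0)$ with probability $1/2$, and $(z_a,-z_a)$ for a uniform $a$ otherwise. All teachers $w_S$ give the labels $\sqrt{\alpha_q}$ and $\alpha_q/2$ respectively, and any two are at distance at least $\sqrt2\,h$. For each of them and every vector $x$,

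$$x^\top Ax=\frac{x_0^2}2+\frac1{8N}\sum_a\big(\sqrt{1-\alpha_q}\,x_a-\sqrt{\alpha_q}\,x_0\big)^2\ge\frac38x_0^2+\frac{1-\alpha_q}{16N}\sum_ax_a^2\ge\frac{\|x\|^2}{24N}.$$

Here we used $(s-t)^2\ge s^2/2-t^2$ and $\alpha_q\le1/3$. ∎

**Proof of Proposition 3.5.** For a filter $w$ and signs $s,s'$, let

$$Z_{ss'}=\frac1k\sum_iZ_i\,\mathbb I\{s\,w^\top Z_i>0,\;s'\,w_*^\top Z_i>0\}.$$

Ties have probability zero. Assumption 3.2 of Du, Lee and Tian requires

$$\|\mathbb EZ_{++}Z_{+-}^\top\|+\|\mathbb EZ_{++}Z_{-+}^\top\|+\|\mathbb EZ_{+-}Z_{-+}^\top\|\le L_{\rm cross}\,\theta(w,w_*).\tag{6}$$

Choose a nonzero $w\perp w_*$ and a unit vector $u$ orthogonal to $(1,\dots,1)$. The average of all cyclic windows is a multiple of $(1,\dots,1)$, so $u^\top(Z_{++}+Z_{-+})=-u^\top(Z_{+-}+Z_{--})$. Therefore

$$\gamma\le u^\top Au=-u^\top\mathbb E\big[(Z_{++}+Z_{-+})(Z_{+-}+Z_{--})^\top\big]u .$$

By (6), the two terms containing $Z_{+-}$ contribute at most $\pi L_{\rm cross}/2$. By (6) applied to $-w$, so do the two terms containing $Z_{--}$. ∎
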